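# State Dependence as a Resource: Single-Index Learning with State-dependent Markov Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic optimization, Markov dependence in the data and dependence of the transition kernel on the iterate are treated as sources of error. We ask how many samples they can *save*. We answer this for a vector, binary-response version of the autoregressive single-index model on which Roy, Balasubramanian and Ghadimi test their algorithm. For one-pass learners with nearly linear memory and any fixed positive autocorrelation, we determine the sample complexity up to logarithms, jointly in the dimension $d$, the feedback gain $r$ and the signal strength $\lambda$. For a link of Hermite rank $k\ge3$ it is
$$\frac d{\lambda^2}+\min\Big\{\frac{(d/r^2)^{k/2}}{\lambda^2},\ \frac{d}{r^2\lambda^{\chi}}\Big\},$$
where $\chi=4$ for even or odd links and $\chi=4-\frac2{k-1}$ for generic links. We also determine the complexity when the feedback, the autocorrelation, or both are removed. The four answers are polynomially separated. The lower bounds are unconditional.

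## 1 Introduction

Our problem is to recover a unit vector $w\in\mathbb R^d$ from one trajectory of
$$x_t=ax_{t-1}+\sqrt{1-a^2}\,E_t+rW_t\theta_t,\qquad \mathbb P(y_t=\pm1\mid x_t,\text{past})=\frac{1\pm\lambda g(\langle w,x_t\rangle)}2. \tag{1}$$
Here $x_0$ and the $E_t$ are standard Gaussian vectors, the $W_t$ are Bernoulli$(1/2)$, and all of these are independent. The parameter $\theta_t$ is deployed by the learner and satisfies $\|\theta_t\|\le1$.

The data in (1) form a Markov chain whose kernel depends on the learner's iterate. Convergence analyses for such data, including [RBG22], show that the dependence does limited harm. They do not ask whether a learner could do strictly better with it than any comparable learner can do without it. Answering this requires lower bounds as well as algorithms, and the lower bounds must handle correlated labels on covariates that the learner steers.

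### 1.1 Motivating Example

Section 3.2 of [RBG22] fits a single-index model over a nuclear-norm ball, with covariates $x_t=Ax_{t-1}+E_t+W_t\upsilon\theta_t$. Taking one column and $A=aI$, and normalizing the variance, gives the covariates in (1). The nuclear-norm ball is then the Euclidean ball.

We use binary responses and links whose Hermite expansion starts at degree $k\ge3$. On uncontrolled data, a random unit vector is already nearly stationary on the sphere for the squared loss. We therefore ask for recovery of $w$.

Take an even link with $k=4$, and let $r^2=\lambda^{-2}=d^{1/3}$. Up to logarithms, a learner with nearly linear memory needs the following numbers of samples, and they suffice.

- With neither feedback nor autocorrelation: $d^{7/3}$.
- With feedback only: $d^2$.
- With autocorrelation only: $d^{5/3}$.
- With both: $d^{4/3}$, which is the information-theoretic limit.

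### 1.2 Preliminaries and Main Contributions

**Definition 1.** A *$b$-bit learner* has a memory $v_t\in\{0,1\}^b$. It computes $\theta_t$ from $v_{t-1}$, computes $v_t$ from $(v_{t-1},x_t,y_t)$, and after $n$ samples computes a unit vector $\hat w$ from $v_n$. These maps are arbitrary measurable functions, and may depend on $t$ and on a random seed of unlimited length. The learner *succeeds* if $|\langle\hat w,w\rangle|\ge1/2$.

The data are *state-independent* if $\theta_t$ does not depend on $v_{t-1}$. This baseline has the same gain $r$ and may use any schedule of perturbations, so the comparison isolates feedback.

Our **main contributions** are as follows.

- Theorem 2.1 gives matching bounds for state-dependent data. When $a>0$ they cover weak and strong signals, and the exponent of $\lambda$ depends on the symmetry of the link.
- Theorem 2.2 gives matching bounds for state-independent data.
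- Lemmas 2.1 and A.2 extend moment-based memory lower bounds to controlled Markov streams. They cancel the interaction between nearby labels and then apply the moment argument with a delay.

| | State-independent | State-dependent |
|---|---|---|
| $a=0$ | $N_0:=\lambda^{-2}\min\{d^{k/2},\,d(d/r^2)^{k-2}\}$ | $d/\lambda^2+N_0/r^2$ |
| $0<a<1$ | $\min\{N_0,\ d/\lambda^\chi\}$ | $d/\lambda^2+\min\{(d/r^2)^{k/2}/\lambda^2,\ d/(r^2\lambda^\chi)\}$ |

*Table 1: Sample complexity with $\tilde O(d)$ bits, up to logarithms. The lower bounds in the first row assume $\lambda\le1/\mathrm{polylog}(d)$.*

### 1.3 Related Work

**Optimization with Dependent Data.** Stationarity rates under state-dependent kernels are proved in [RBG22] and, for derivative-free methods, in [LLW24]. These are upper bounds in which dependence appears as a cost.

**Single-Index Models.** For independent Gaussian covariates, online SGD needs about $d^{k-1}$ samples [BGJ21], and smoothing reduces this to $d^{k/2}$ [DNGL23]. Matching statistical-query and low-degree bounds are in [DPLB24], and a treatment by spherical harmonics is in [JKMS25].

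The closest positive results change the covariates. A random mean shift of norm about $\sqrt d$ gives nearly linear sample complexity [CMM25], which corresponds to $r=\sqrt d$ in Table 1. Freely chosen inputs are studied in [DKKTZ24, RH26]. Temporal correlation is known to help in learning Boolean functions from random walks [BMOS05, CMM26], and our use of label pairs is in that spirit. We know of no published bounds for the joint effect of bounded feedback, autocorrelation and signal strength.

**Memory Lower Bounds.** Dudeja and Hsu [DH24] bound the product of samples, passes and memory from below by roughly $d^{\lceil(k+1)/2\rceil}/\lambda^2$. Their result covers tensor PCA and, for sufficiently weak signals, certain binary generalized linear models. One-pass bounds for non-Gaussian component analysis appear in [PGV26]. Both works use independent samples.

Our truncation and high-moment argument descends from [Raz17, GRT18]. Lemma A.3 adapts an argument of Klartag and Regev [KR11].

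## 2 Main Results

Throughout, $d$ is large, $\Lambda=\log^2d$, $Z\sim N(0,1)$, and $\sigma$ is the uniform probability measure on the unit sphere. Constants $c,C>0$ depend only on $g$, $a$ and the constant $C_0$ below.

### 2.1 Methodology

The algorithm is a noisy power method [HP14] that uses the dynamics in three ways. Deploying the current estimate amplifies its overlap with $w$. Deploying the last covariate inflates the variance, which smooths the link in the spirit of [DNGL23]. Multiplying two nearby labels produces a signal of low Hermite degree.

The quantities $N,\rho,r_*,\gamma,\hat g_k$ are defined in Sections 2.2–2.4. Let $\rho_1$ be $\rho$ without its term $\lambda^\gamma$. We say that *pairs dominate* if $a>0$ and $\lambda^\gamma\ge\rho_1$. Put $\delta=c\rho_1$ with $c$ small. The constants $s_*$ and $l$ come from Lemma A.1.

Every average below is over $n_0=\lceil\Lambda^3N\rceil$ repetitions. Each repetition starts with a *reset*, which deploys $\theta=0$ for $C\log d$ steps, and uses a fresh uniform sign $\xi$.

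**Algorithm 1 (Steered Power Method).**

1. Draw $u\sim\sigma$. If pairs dominate and $g$ is skew, instead let $u$ be the normalized average of $y_ty_{t+l}(x_{t+l}-a^lx_t)$, collected with $\theta=0$.
2. Repeat the following $\lceil\log_2d\rceil$ times.
   - For each radius $2^is_*\le r_*/2$, $i\ge0$, average $Ky$ from $\mathrm{One}(2^is_*u,0)$. The radius *passes* if the average has absolute value at least $\lambda|\hat g_k|(s_*/2)^k/(2\,k!)$.
   - Let $\mu$ be $u$ times the smallest passing radius, or times the largest radius if none passes.
   - If none passes, pairs dominate and $g$ is symmetric, average $\xi Kyy'(x'-a(x-\xi\mu))$ from $\mathrm{Two}(\xi\mu)$. Otherwise average $\xi^{k-1}Ky(x-\xi\mu)$ from $\mathrm{One}(\xi\mu,\delta)$.
   - Let $u$ be this average, normalized.
3. Output $u$.

**Algorithm 2 (Probes).** Each probe has a target law for its covariates. It also returns $K$, the ratio of the target density to the actual density, which is an explicit Gaussian mixture over the $W_t$.

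- $\mathrm{One}(\mu,\delta)$ has target $N(\mu,(1+\delta)I)$. Choose $\eta\in[0,r/(4\sqrt d)]$ with $0\le\delta-2a\eta-\eta^2\le d^{-1/2}$. With $x^-$ the current covariate, deploy $(\mu+\eta x^-)/r$ and return the next sample $(x,y)$.
- $\mathrm{Two}(\mu)$ has the target under which $(x-\mu,x')$ are consecutive states of the uncontrolled stationary chain. Deploy $\mu/r$ and then $-a\mu/r$, and return the two samples $(x,y),(x',y')$.

### 2.2 Assumptions

**Assumption 2.1.** The coefficient $a\in[0,1)$ is fixed, $1\le r\le\sqrt d$, and $d^{-C_0}\le\lambda\le1$ for a fixed $C_0$. The learner knows $a,r,\lambda$ and $g$.

**Assumption 2.2.** The link is fixed, $|g|\le1$, and $g(t)=\int e^{\mathrm i\omega t}\mathfrak m(d\omega)$ for a complex measure with $\int(1+\omega^2)\,d|\mathfrak m|<\infty$. The coefficients $\hat g_j=\mathbb E[g(Z)\mathrm{He}_j(Z)]$ vanish for $0\le j<k$, and $\hat g_k\ne0$, where $k\ge3$.

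**Assumption 2.3.** If $a>0$, one of the following holds.

- The link is *symmetric*, meaning even or odd. We then set $\gamma=2/(k-2)$.
- The link is *skew*, meaning $\hat g_j\hat g_{j+1}\ne0$ for some $j$. We then set $\gamma=2/(k-1)$.

The Fourier condition holds for Schwartz functions and trigonometric polynomials. For example, a multiple of $2e^{1/2}\sin t-e^2\sin 2t$ is symmetric with $k=3$. Skew links are the generic ones. The exponent in Table 1 is $\chi=2+\gamma(k-2)$.

### 2.3 State-dependent Markov Chain

**Theorem 2.1.** *Under Assumptions 2.1–2.3, put $r_*=r$ and*
$$\rho=\begin{cases}d^{-1/2}+r^2/d,&a=0,\\ r/\sqrt d+\lambda^\gamma,&a>0,\end{cases}\qquad N=\frac1{\lambda^2}\Big(d+\frac{d}{r_*^2\rho^{k-2}}\Big). \tag{2}$$

*(a) Algorithm 1 uses $O(N\log^9d)$ samples and $O(d\log d)$ bits. For every $w$, its output satisfies $|\langle\hat w,w\rangle|\to1$ in probability.*

*(b) Let $w\sim\sigma$, $b\ge d$ and $\lambda\le d/(b\log^{10}d)$. A $b$-bit learner with $n\le(d/b)N/\log^{4k+8}d$ succeeds with probability $o(1)$.*

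*(c) Let $w\sim\sigma$. A learner with $n=o(d/\lambda^2)$ succeeds with probability $o(1)$, whatever its memory.*

**Remark 1.** For $a>0$ and $b=\tilde O(d)$, the complexity is $\tilde\Theta(N)$ for every $\lambda$ allowed by Assumption 2.1. Indeed, if $\lambda$ violates the condition in (b), then $N=\tilde O(d)$ and (c) applies.

Part (b) rests on a decomposition of the label mean. Set
$$\bar\rho=\Lambda^2\rho,\qquad \kappa=\frac{\bar\rho}{\Lambda r_*^2},\qquad I=\frac{\kappa d}5,\qquad \varsigma=\frac{\bar\rho^{k/2}}{r_*},\qquad D=\lceil\Lambda^2\rceil.$$
Since $\rho\ge r^2/d$, we have $\kappa d\ge\Lambda$. If $a>0$, let $\tau_0$ be the least integer with $a^{\tau_0}\le d^{-2}$, and let $\tau=2\tau_0$. If $a=0$, let $\tau=\tau_0=1$.

Fix the seed and all the $W_t$. Let $P$ be the law of $w\sim\sigma$ and the data, and let $\mathcal F_t$ be generated by the data up to time $t$. Write $g_t=g(\langle w,x_t\rangle)$ and $S_t=(v_i,x_i,y_i)_{t-D\le i\le t}$, omitting entries before the start. A *density* means a probability density with respect to $\sigma$.

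**Lemma 2.1.** *Suppose $r_*^2\bar\rho^{k-2}\le\Lambda^{-4}$ and $\lambda\le\Lambda^{-5}$. There are functions $\zeta_t$ of $S_t$ and $\psi_t$ of $(S_t,w)$, bounded by $C$ and not involving $(y_t,v_t)$, with the following properties.*

*(i) $\mathbb E_P(g_t-\zeta_t-\psi_t)^2\le C\bar\rho^{k-1}$ for $t\ge2\tau$.*

*(ii) Let $Q$ be the law of the data when $y_t$ has conditional mean $\lambda\zeta_t$. Put $\varepsilon_t=y_t/(1+\lambda y_t\zeta_t)$ and $L_t=1+\lambda\varepsilon_t\psi_t$. For $t\ge\tau$ and any $\mathcal F_{t-\tau}$-measurable density $\nu\le e^{4I}$, let*
$$\Delta=\int\psi_t\prod_{t-\tau<i<t}L_i\;\nu\,d\sigma.$$
*Under $Q$, conditionally on $\mathcal F_{t-\tau}$, we have $\|\Delta\|_4\le C\varsigma$ and $\|\Delta\|_q\le C(\varsigma\sqrt q+\kappa q)$ for all $q\ge2$.*

**Outline of the proof of Theorem 2.1(b).** The analysis in [RBG22] compares the iterates with an auxiliary sequence. We instead compare the data with an auxiliary law $\tilde P$, in which $y_t$ has mean $\lambda(\zeta_t+\psi_t)$.

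The function $\psi_t$ is built by dividing by the likelihood of the recent labels, which cancels their interaction with $y_t$. Part (ii) then says that a new label says little about $w$, measured against any diffuse posterior formed $\tau$ steps earlier. Bounded memory keeps the posterior diffuse, so success has $\tilde P$-probability at most $e^{-I/2}$.

The laws $P$ and $\tilde P$ need not be close in total variation. However, (i) gives $\mathrm{KL}(P\|\tilde P)=o(I)$, which is enough to transfer the bound. The details are in Appendix A.

### 2.4 State-independent Markov Chain

**Theorem 2.2.** *Under Assumptions 2.1–2.3, define $N$ as in (2), but with*
$$r_*=1,\qquad \rho=d^{-1/2}+r^2/d+\lambda^\gamma\mathbf 1\{a>0\}.$$
*Then (a)–(c) of Theorem 2.1 hold for state-independent data, with the probes of Appendix B in (a).*

**Remark 2.** When $a=0$, or when pairs dominate, feedback saves a factor $r^2$ until the limit $d/\lambda^2$ is reached. When $a>0$, $r\le d^{1/4}$ and $\lambda^\gamma\le d^{-1/2}$, it saves a factor $r^k$. In this last regime neither autocorrelation nor state-independent perturbations help at all.

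## 3 Discussion

In model (1), each of the two features that complicate the analysis in [RBG22] lowers the optimal sample complexity polynomially, and their effects compound.

Several cases remain open. Our lower bounds concern one-pass learners with bounded memory and binary labels. For $a=0$ they do not cover constant $\lambda$. For links that are neither symmetric nor skew, the proofs give the upper bound with $\gamma=2/(k-2)$ and the lower bound with $\gamma=2/(k-1)$. It would also be natural to treat slow mixing, $a\to1$, and matrix parameters of low rank.

## Appendix A: Proofs for the State-dependent Case

We keep the symbol $r_*$ so that Appendix B can reuse these arguments.

### A.1 Proof of Theorem 2.1(a)

After a reset, the covariate is a fresh standard Gaussian vector up to total variation $d^{-C}$, for any desired $C$. The deployments are feasible unless $\|x^-\|>2\sqrt d$, which has probability $e^{-cd}$. In that case the algorithm aborts. We may therefore treat the repetitions as independent and exact.

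The algorithm stores $O(1)$ vectors, with polynomially bounded entries with probability $1-o(1)$. Rounding to $C\log d$ bits per entry changes the laws and the averages by an arbitrarily small inverse polynomial. We suppress this error.

**Lemma A.1.** *There are constants $s_*\in(0,1/2]$ and $l$ such that the following hold. Every quantity averaged in Algorithm 1 has second moment at most $C$ in each unit direction. If $s=\langle w,\mu\rangle$ satisfies $|s|\le s_*$, then under $\mathrm{One}(\mu,0)$, $|\mathbb E Ky|$ lies between $0.9$ and $1.1$ times $\lambda|\hat g_k||s|^k/k!$. Moreover, each averaged vector has mean $\beta w$, where*

- *$|\beta|\ge c\lambda|s|(s^2+\rho_1)^{(k-2)/2}$ for $\mathrm{One}$;*
- *$|\beta|\ge c\lambda^2|s|$ for $\mathrm{Two}$;*
- *$|\beta|\ge c\lambda^2$ for the skew initialization.*

*Proof of (a).* Let $m=\langle u,w\rangle$. By Chebyshev's inequality, with probability $1-o(1)$ every average of $Ky$ is accurate to half the passing threshold, and every vector average has an error $e$ with
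$$|\langle e,w\rangle|\le\frac1{\Lambda\sqrt N},\qquad\|e\|\le\frac{\sqrt{d/N}}\Lambda. \tag{3}$$

The first radius has $|s|\le s_*$. A radius with $|s|\le s_*$ that fails has $|s|\le s_*/2$, so the next one again has $|s|\le s_*$. If instead it passes, then $|s|\ge s_*/4$. Thus Lemma A.1 applies to the selected $\mu$.

If some radius passes, then $|\beta|\ge c\lambda$. If none passes, then $|s|\ge r_*|m|/4$ and $|\beta|\ge c\lambda|s|\rho^{(k-2)/2}$. When pairs dominate and $g$ is skew, this last bound needs $s^2\ge c\rho$, which we verify below. Since $\sqrt{d/N}\le\lambda\min(1,r_*\rho^{(k-2)/2})$, both cases give
$$|\beta|\ge c|m|\sqrt{d/N}. \tag{4}$$

Suppose $|m|\ge(\Lambda d)^{-1/2}$. By (3) and (4), the new direction makes an angle with $\pm w$ whose cotangent is at least $c\Lambda|m|$. So the new overlap is at least $\min(2|m|,1/2)$, and it is $1-o(1)$ once $|m|\ge1/2$. A random start has $|m|\ge(\Lambda d)^{-1/2}$ with probability $1-o(1)$.

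In the skew initialization $\lambda\ge c\rho^{(k-1)/2}$, so (4) holds with $|m|$ replaced by $m_0=\sqrt\rho/(2r_*)\ge1/(2\sqrt d)$. The initial overlap, and by induction every later one, is therefore at least $\min(2m_0,1/2)$. This gives $s^2\ge c\rho$.

There are $O(\log^2d)$ averages, each costing $O(n_0\log d)$ samples. ∎

### A.2 Proof of Theorem 2.1(b) and (c)

We use the standard bounds
$$\sigma(|\langle w,u\rangle|\ge t)\le2e^{-dt^2/2}\quad(\|u\|=1),\qquad P(A)\le\frac{\mathrm{KL}(P\|P')+\log2}{\log(1/P'(A))}. \tag{5}$$

**Lemma A.2.** *Let $(S_t)$ be a Markov chain under $Q$, with filtration $(\mathcal F_t)$. Under $\tilde P$, let $w\sim\sigma$ and let the path have density $\prod_tL_t(S_t,w)$ with respect to $Q$, where $\mathbb E_Q[L_t\mid\mathcal F_{t-1}]=1$ and $|L_t-1|\le1/(4D)$. Let $\tau\le D$, $72Dn\le e^{I/2}$, $M\ge I$ and $p=8M/I$. Assume the following.*

*1. There is a measure $\pi$ of mass at most $e^M$ on a set $\mathcal S$ of states such that $Q(S_t\in A\mid\mathcal F_{t-D-1})\le\pi(A)$ for $A\subset\mathcal S$ and $t>D$.*

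*2. For every $\mathcal F_t$-measurable density $\nu\le e^{4I}$, the ratio*
$$U_t(\nu)=\frac{\int L_{t+1}\cdots L_{t+\tau}\,\nu\,d\sigma}{\int L_{t+1}\cdots L_{t+\tau-1}\,\nu\,d\sigma}$$
*satisfies $\mathbb E_Q[U_t(\nu)^{p\tau}\mid\mathcal F_t]\le e^{M/n}$.*

*Then every event $A$ determined by $(S_n,w)$ satisfies*
$$\tilde P(A)\le e^I(Q\otimes\sigma)(A)+4ne^{-I}+\tilde P(S_t\notin\mathcal S\text{ for some }t\le n).$$

*Proof of (c).* Let $P'$ replace the labels by fair coins. Then $\mathrm{KL}(P\|P')\le n\lambda^2$, and success has $P'$-probability at most $2e^{-d/8}$. Apply (5). ∎

*Proof of (b).* Our estimates are uniform in the seed and the $W_t$, so we may fix them. Let $N_*=d/(r_*^2\rho^{k-2})$. If $N_*\le d\Lambda^{2k}$, then $n=o(d/\lambda^2)$ and (c) applies. Otherwise the hypotheses of Lemma 2.1 hold, $\bar\rho\to0$, and
$$n\lambda^2\le2(d/b)N_*\Lambda^{-2k-4}. \tag{6}$$

Let $\tilde P$ give $y_t$ the conditional mean $\lambda(\zeta_t+\psi_t)$. Its density with respect to $Q\otimes\sigma$ is $\prod_tL_t$. We apply Lemma A.2 with $M=\Lambda^3b$. The numerical conditions hold because $|L_t-1|\le C\lambda$, $n$ is polynomial in $d$, and $I\ge\Lambda/5$.

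*Condition 1.* Let $\mathcal S$ consist of the states whose covariates all have norm at most $d$. Each covariate has conditional Lebesgue density at most $C^d$. Take for $\pi$ the product, over the window, of $C^d$ times Lebesgue measure on that ball and counting measure on $(v_i,y_i)$. Its mass is at most $(2^{b+1}(Cd)^d)^{D+1}\le e^M$. Each $x_t$ is within $Cr$ of a standard Gaussian vector, so the chain leaves $\mathcal S$ with probability at most $(n+1)e^{-d}$.

*Condition 2.* We have $U_t=1+\lambda X$, where $X$ is $\varepsilon_{t+\tau}\Delta$ divided by a number in $[1/2,2]$. Only $\varepsilon_{t+\tau}$ involves $y_{t+\tau}$, and it is conditionally centered under $Q$. Hence $X$ is centered and obeys the moment bounds of Lemma 2.1(ii).

For $\vartheta\kappa\le c$, the exponential series gives $\mathbb Ee^{2\vartheta|X|}\le Ce^{C\vartheta^2\varsigma^2}$. Therefore
$$\mathbb Ee^{\vartheta X}\le1+\vartheta^2\|X\|_4^2\big(\mathbb Ee^{2\vartheta|X|}\big)^{1/2}\le e^{C\vartheta^2\varsigma^2}.$$
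Take $\vartheta=p\tau\lambda\le40\Lambda^4b\lambda/(\kappa d)$, so that $U_t^{p\tau}\le e^{\vartheta X}$ and $\vartheta\kappa\le40/\Lambda$. Since $\varsigma^2/\kappa^2=\Lambda^{2k-2}d/N_*$, (6) gives $Cn\vartheta^2\varsigma^2\le C'\Lambda^2b\le M$.

Lemma A.2 and $I=o(d)$ now yield
$$\tilde P(\text{success})\le2e^{I-d/8}+4ne^{-I}+(n+1)e^{-d}\le e^{-I/2}.$$
By the chain rule, Lemma 2.1(i) and (6),
$$\mathrm{KL}(P\|\tilde P)\le C\lambda^2(\tau+n\bar\rho^{k-1})=o(I).$$
The second inequality in (5) completes the proof. ∎

### A.3 Proof of Lemma 2.1

Let $\Pi_\ell$ be the projection onto spherical harmonics of degree $\ell$. This space has dimension
$$d_\ell\ge\max\Big\{\binom{d+\ell-2}{\ell},\ (d/\ell)^\ell\Big\}.$$
Let $Y_\ell(\langle w,u\rangle)$ be the zonal harmonic with unit $L^2(\sigma)$ norm. It is the kernel of $d_\ell^{-1/2}\Pi_\ell$. The function $H_\ell(w,x)=\|x\|^\ell Y_\ell(\langle w,x\rangle/\|x\|)$ is a homogeneous harmonic polynomial in $x$.

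For $\ell<2k$, $Y_\ell(t)$ is a polynomial in $\sqrt d\,t$ with bounded coefficients. This follows from its normalization, since the density of $\sqrt d\langle w,u\rangle$ is bounded below on $[-1,1]$.

For $|\phi|\le1$, expand $\phi(R\langle w,u\rangle+s)=\sum_\ell\alpha_\ell(R,s)Y_\ell(\langle w,u\rangle)$. Then $|\alpha_\ell|\le1$. Write $\alpha_\ell(R)=\alpha_\ell(R,0)$ and
$$\Psi_j(q)=\sqrt q\,\bar\rho^{j/2}/r_*+\min(1,q\kappa)^{j/2}.$$
In the next three lemmas, the hypotheses of Lemma 2.1 hold and $\nu\le e^{\kappa d}$ is a fixed density.

**Lemma A.3.** *Let $1\le j\le2k$, and let $\beta_\ell$ be functions with $|\beta_\ell|\le1$. Put $\Phi=\sum_{\ell\ge j}d_\ell^{-1/2}\Pi_\ell(\beta_\ell\nu)$. For $2\le q\le1/(120\kappa)$,*
$$\sigma\big(|\Phi|>C(q\kappa)^{j/2}\big)\le2e^{-q}.$$
*Also $d_\ell^{-1/2}\|\Pi_\ell\nu\|_2\le C\kappa^{\ell/2}$ for $\ell<2k$.*

**Lemma A.4.** *Let $\phi=g$, $s^2\le\bar\rho$ and $|R^2/d-1|\le\bar\rho$. Then $|\alpha_\ell(R,s)|\le C\bar\rho^{(k-\ell)/2}$ for $0\le\ell<k$.*

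The third lemma handles feedback. In it, the shift $\mu$ may depend on the Gaussian vector $z$.

**Lemma A.5.** *Let $x=z+\mu$, where $z$ is centered isotropic Gaussian with coordinate variance in $(0,1]$ and $\|\mu\|\le Cr_*$. Suppose that for all measurable $A$,*
$$\mathbb P(x\in A)\le e^{Cr_*^2}\,\mathbb P(z\in A)^{1/2}. \tag{7}$$
*Let $j\in\{2,k\}$. Let $\mathcal R\subset[\sqrt d/2,\infty)$ be a set of radii on which $|\alpha_\ell(R)|\le C\bar\rho^{(j-\ell)/2}$ for $1\le\ell<j$. With $R=\|x\|$, define*
$$\Xi(w)=\mathbf 1\{\langle w,\mu\rangle^2\le\bar\rho\}\sum_{\ell=1}^{2k-1}\alpha_\ell(R)R^{-\ell}H_\ell(w,\mu),$$
$$\tilde\phi(w)=\mathbf 1\{R\in\mathcal R\}\big(\phi(\langle w,x\rangle)-\alpha_0(R)-\Xi(w)\big).$$
*Then $|\Xi|\le C\bar\rho^{j/2}$ when $R\in\mathcal R$, and $\|\int\tilde\phi\,\nu\,d\sigma\|_q\le C\Psi_j(q)$ for all $q\ge2$.*

*Proof of Lemma 2.1.* **Step 1: Gaussian parts.** Given a base time $t_0$, write $x_i=z_i+\mu_i$, where
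$$z_i=\sqrt{1-a^2}\sum_{t_0<i'\le i}a^{i-i'}E_{i'}.$$
If $\|x_{t_0}\|\le d$ and $i\ge t_0+\tau_0$, then $\mu_i$ is $\mathcal F_{i-1}$-measurable and $\|\mu_i\|\le Cr$. If $\|x_{t_0}\|>d$, the objects built from this base time are set to zero.

A predictable shift of $E_t$ by $\mu_t/\sqrt{1-a^2}$ turns $z_t$ into $x_t$. For $i<t$, shifting $E_i$ by $\mu_i/\sqrt{1-a^2}$ and $E_t$ by $(\mu_t-a^{t-i}\mu_i)/\sqrt{1-a^2}$ turns $(z_i,z_t)$ into $(x_i,x_t)$. These shifts have norm at most $Cr$. The Gaussian change of measure and Cauchy–Schwarz therefore give (7), conditionally on $\mathcal F_{t_0}$, for $x_t$ and for each linear combination of $x_i$ and $x_t$.

**Step 2: single labels.** Use the base time $t-\tau_0$. Apply Lemma A.5 to $x_t$, with $\phi=g$, $j=k$ and $\mathcal R=\{R:|R^2/d-1|\le\bar\rho\}$. Lemma A.4 supplies the coefficient bounds. Call the result $\tilde g_t$.

Outside an event of probability $e^{-c\Lambda}$, we have $\|x_t\|\in\mathcal R$. For $a>0$, this is because $|\|x_t\|^2/d-1|\le C(r+\log d)/\sqrt d$. For $a=0$, $z_t$ is independent of $\mu_t$, and the bound improves to $C(d^{-1/2}\log d+r^2/d)$. Thus
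$$|\tilde g_t-g_t|\le C\bar\rho^{k/2},\qquad\Big\|\int\tilde g_t\nu\,d\sigma\Big\|_q\le C\Psi_k(q). \tag{8}$$
The first bound holds outside an event of $P$-probability $e^{-c\Lambda}$. The second holds conditionally on the past at the base time, for any density $\nu\le e^{5I}$ known at that time, whatever the law of the labels.

**Step 3: pairs.** This step is needed only when $a>0$ and $g$ is symmetric. Use the base time $t-\tau$, and let $t-\tau_0<i<t$. The product $g_ig_t$ is even in $w$, so
$$g_ig_t=\mathrm{Re}\iint\cos\langle w,\omega x_i+\omega'x_t\rangle\;\mathfrak m(d\omega)\,\mathfrak m(d\omega').$$
Let $\varkappa^2$ be the coordinate variance of $\omega z_i+\omega'z_t$. Then $\varkappa^2\ge c(\omega^2+\omega'^2)$.

For $\varkappa>0$, apply Lemma A.5 to $(\omega x_i+\omega'x_t)/\varkappa$, with $\phi=\cos(\varkappa\,\cdot)$, $j=2$ and $\mathcal R=[\sqrt d/2,\infty)$. The coefficient condition holds because $\alpha_1=0$. For $\varkappa=0$, put $\tilde\phi=0$.

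Let $\tilde F_{i,t}$ be the real part of the integral of $\tilde\phi$ over the frequencies, and let $\bar F_{i,t}=\int g_ig_t\,d\sigma$. All the radii lie in $\mathcal R$ outside an event of probability $e^{-cd}$. Indeed, $r=o(\sqrt d)$, and a standard Gaussian $d\times2$ matrix has least singular value at least $\frac34\sqrt d$ outside such an event. By Minkowski's inequality, and in the same sense as (8),
$$|\tilde F_{i,t}+\bar F_{i,t}-g_ig_t|\le C\bar\rho^{1/2},\qquad\Big\|\int\tilde F_{i,t}\nu\,d\sigma\Big\|_q\le C\Psi_2(q). \tag{9}$$

**Step 4: cancelling the recent likelihood.** For $t<\tau$, set $A_t=\zeta_t=0$. For $t\ge\tau$, if $a=0$ or $g$ is skew, set $A_t=\tilde g_t$ and $\zeta_t=0$. In the remaining case, set
$$A_t=\tilde g_t\Big(1+\lambda\!\!\sum_{t-\tau<i\le t-\tau_0}\!\!y_ig_i\Big)+\lambda\!\!\sum_{t-\tau_0<i<t}\!\!y_i\tilde F_{i,t},\qquad\zeta_t=\lambda\!\!\sum_{t-\tau_0<i<t}\!\!y_i\bar F_{i,t}.$$
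Starting from zero, iterate $\lceil\Lambda\rceil$ times the map
$$(\psi_t)_t\longmapsto\Big(A_t\Big/\prod_{t-\tau<i<t}(1+\lambda\varepsilon_i\psi_i)\Big)_t.$$
Since $|A_t|\le C$ and $\lambda\tau\to0$, this map preserves a sup-norm ball of constant radius and contracts it by a factor $O(\lambda\tau)$. The resulting $\psi_t$ is bounded and involves only the last $\tau(\lceil\Lambda\rceil+1)\le D$ steps. It satisfies
$$\psi_t\prod_{t-\tau<i<t}L_i=A_t+O(2^{-\Lambda}). \tag{10}$$

**Step 5: proof of (i).** The exceptional events in (8) and (9) contribute $d^{-\omega(1)}$ to the expectation, so we work outside them. If $a=0$, then $\psi_t=\tilde g_t$ and (8) suffices.

Let $a>0$ and $e=\lambda\tau$. Since $\lambda\le\rho^{1/\gamma}$ and $1/\gamma\ge1/2$, we have $e\le\bar\rho^{1/\gamma}$. For a skew link,
$$\psi_t=g_t+O(\bar\rho^{k/2}+e)=g_t+O(\bar\rho^{(k-1)/2}).$$

For a symmetric link, put $B_t=1+\lambda\sum_{t-\tau<i<t}y_ig_i$. We have $\zeta_i=O(e)$ and $\psi_i=g_i+O(\bar\rho^{k/2}+e)$. It follows that
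$$\prod_{t-\tau<i<t}L_i=B_t+O(e\bar\rho^{k/2}+e^2),\qquad A_t=g_tB_t-\zeta_t+O(\bar\rho^{k/2}+e\bar\rho^{1/2}).$$
By (10), $\zeta_t+\psi_t=g_t+O(\bar\rho^{k/2}+e\bar\rho^{1/2}+e^2)$. The error is $O(\bar\rho^{(k-1)/2})$, because $e\le\bar\rho^{(k-2)/2}$ and $k\ge3$.

**Step 6: proof of (ii).** By (10), $\Delta=\int A_t\nu\,d\sigma+O(\varsigma)$. The factor multiplying $\tilde g_t$ in $A_t$ is $1+o(1)$ and is known, as a function of $w$, at time $t-\tau_0$. Absorbing it into $\nu$ and normalizing gives a density bounded by $e^{5I}$. Hence (8) and (9) give
$$\|\Delta\|_q\le C\Psi_k(q)+C\bar\rho^{(k-2)/2}\Psi_2(q).$$
This is at most $C(\varsigma\sqrt q+\kappa q)$. At $q=4$ it is at most $C\varsigma$, since $\kappa^{k/2}\le\bar\rho^{(k-2)/2}\kappa\le\varsigma$. ∎

### A.4 Proofs of Lemmas A.1–A.5

*Proof of Lemma A.1.* Let $T$ be the target of a probe, and let $T_0$ be the actual law when its $W_t$ all equal one. Then $K\le4\,dT/dT_0$.

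For Two, $T_0=T$. For One, $T_0=N(\mu,(1+2a\eta+\eta^2)I)$. Direct integration shows that if $T_0=N(0,I)$ and $T=N(\mu',(1+e)I)$ with $0\le e<1/2$, then
$$\mathbb E_T(dT/dT_0)^2=(1-3e^2-2e^3)^{-d/2}\exp\big(3\|\mu'\|^2/(1-2e)\big). \tag{11}$$
This is bounded for $e\le d^{-1/2}$ and $\|\mu'\|\le C$. For a statistic $X$, Cauchy–Schwarz then gives
$$\mathbb E[K^2X^2]=\mathbb E_T[KX^2]\le C(\mathbb E_TX^4)^{1/2}.$$
This proves the second-moment claims.

Let $G(s)=\mathbb Eg(s+Z)$. Each derivative of $G$ is bounded, and $G^{(j)}(0)=\hat g_j$. Since $\mathbb EKy=\lambda G(s)$, the claim about $Ky$ follows from Taylor's theorem.

Gaussian integration by parts gives, for One,
$$\beta=(1+\delta)\lambda\,\mathbb E\big[\xi^{k-1}G'(\xi s+\sqrt\delta Z)\big].$$
Choose $i\in\{1,2\}$ with $k-i$ even. Then
$$\mathbb EG^{(i)}(t+\sqrt\delta Z)=\frac{\hat g_k}{(k-i)!}\,\mathbb E(t+\sqrt\delta Z)^{k-i}+O\big((t^2+\delta)^{(k-i+1)/2}\big).$$
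For small $t$ and $\delta$, Jensen's inequality shows that this has the sign of $\hat g_k$ and magnitude at least $c(t^2+\delta)^{(k-i)/2}$. For odd $k$, average over $t=\pm s$. For even $k$, integrate over $t\in[-s,s]$. Both give the stated bound.

Let $Z'$ be standard normal with correlation $a$ with $Z$, and put $\Gamma(s)=\mathbb E[g(s+Z)g'(Z')]$. For Two,
$$\beta=\tfrac12(1-a^2)\lambda^2\big(\Gamma(s)-\Gamma(-s)\big).$$
The function $\Gamma'$ is Lipschitz, and Mehler's formula gives $\Gamma'(0)=\sum_ja^j\hat g_{j+1}^2/j!>0$. So $|\beta|\ge c\lambda^2|s|$ for small $s$.

For the initialization, the same calculation gives
$$\beta=(1-a^{2l})\lambda^2\sum_ja^{lj}\hat g_j\hat g_{j+1}/j!.$$
For a skew link the sum is a nonzero power series in $a^l$. Its zeros cannot accumulate at zero, so some fixed $l$ works. ∎

*Proof of Lemma A.2.* Expectations are under $Q$. Define functions of $(S_t,w)$ by
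$$f_0=1,\qquad\bar f_t=f_t\mathbf 1\{f_t\le e^I\},\qquad f_{t+1}=\mathbb E[\bar f_tL_{t+1}\mid S_{t+1}].$$
Stop the process at the first $t$ with $f_t>e^I$. By the Markov property, $f_t$ is the density, with respect to $Q\otimes\sigma$, of $(S_t,w)$ under $\tilde P$ on the event of no earlier stop. Moreover $f_t\le2e^I$.

Unstopped paths give $A$ probability at most $e^I(Q\otimes\sigma)(A)$. It remains to show that stopping at time $t$ with $S_t\in\mathcal S$ has probability at most $4e^{-I}$. We may assume $t>2D$, since otherwise $f_t\le2$.

Fix a density $h\le e^{2I}$. Let $\nu_t$ be the density proportional to $(\bar f_t+1)h$, so that $\nu_t\le e^{4I}$. Put
$$U_t=U_t(\nu_t),\qquad X_t=\int(\bar f_t+1)L_{t+1}\cdots L_{t+\tau-1}\,h\,d\sigma.$$
Both are measurable with respect to $\mathcal G_t$, the $\sigma$-field generated by $S_t,S_{t+1},\dots$. The Markov property gives
$$\mathbb E[X_tU_t\mid\mathcal G_{t+1}]\ge\int f_{t+1}L_{t+2}\cdots L_{t+\tau}\,h\,d\sigma\ge\max\Big\{X_{t+1}-2,\ \tfrac12\int f_{t+1}h\,d\sigma\Big\}.$$
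Define $V_0=4$ and $V_{t+1}=V_tU_t+2$. By induction, $X_t\le\mathbb E[V_t\mid\mathcal G_t]$, and hence
$$\int f_th\,d\sigma\le2\,\mathbb E[V_t\mid S_t].$$

Split any product of at most $n$ consecutive factors $U_i^p$ into residue classes modulo $\tau$. Since $U_{i-\tau}$ is $\mathcal F_i$-measurable, Hölder's inequality and condition 2 bound its expectation by $e^M$. Expanding the recursion for $V_t$ gives $\|V_t\|_p\le6ne^{M/p}$.

Since $U_i\le1+1/(4D)$, we have $V_t\le6DV_{t-2D}$. The variable $V_{t-2D}$ is $\mathcal F_{t-D-1}$-measurable. By condition 1, for $B\subset\mathcal S$,
$$\mathbb E\big[V_{t-2D}^p\mathbf 1\{S_t\in B\}\big]\le\pi(B)\,\mathbb EV_{t-2D}^p.$$
Let $q_t$ be the density of $S_t$ on $\mathcal S$ with respect to $\pi$. Conditional Jensen now gives, $\pi$-almost everywhere,
$$q_t\cdot\Big(\int f_th\,d\sigma\Big)^p\le(72Dn)^pe^M\le e^{5M}. \tag{12}$$
By separability of $L^1(\sigma)$ and boundedness of $f_t$, (12) holds almost everywhere for all densities $h\le e^{2I}$ simultaneously.

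Call a state in $\mathcal S$ *heavy* if the set $\{w:f_t>e^I\}$ has measure at least $e^{-2I}$. At a heavy state, take $h$ uniform on this set. Then (12) gives $q_t\le e^{-3M}$. So heavy states have total $Q$-probability at most $e^{-2M}$, and they contribute at most $2e^{I-2M}\le2e^{-I}$ to the stopping probability. The other states in $\mathcal S$ contribute at most $2e^Ie^{-2I}$. ∎

*Proof of Lemma A.3.* A spherical harmonic $Y$ of degree $\ell$ satisfies $\|Y\|_p\le(p-1)^{\ell/2}\|Y\|_2$ for $p\ge2$ [Bec92]. Suppose $\|f\|_1\le1$ and $\|f\|_\infty\le e^J$. Duality with $p=2\max(1,J/\ell)$ gives
$$\|\Pi_\ell f\|_2\le\big(2e\max(1,J/\ell)\big)^{\ell/2}.$$
Taking $J=\kappa d$ proves the last claim.

Let $h$ be the uniform density on a set of measure at least $e^{-q}$. The term of degree $\ell$ in $\int\Phi h\,d\sigma$ is at most
$$d_\ell^{-1/2}\|\Pi_\ell(\beta_\ell\nu)\|_2\,\|\Pi_\ell h\|_2\le\big(4e^2\max(\ell,Jq)/d\big)^{\ell/2}.$$
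For $j\le\ell\le d/120$, the base is at most $1/4$. The term is then at most $(4e^2\ell q\kappa)^{j/2}2^{j-\ell}$, and these terms sum to at most $C(q\kappa)^{j/2}$.

For $\ell>d/120$, the product of the two norms is at most $e^{(J+q)/2}\le e^{d/240}$. Also $d_\ell\ge\max(120^{\lfloor d/120\rfloor},c\ell^8)$, so $d_\ell^{-1/2}\le C\,120^{-d/480}\ell^{-2}$. These terms sum to $O(e^{-cd})$.

Thus $|\int\Phi h\,d\sigma|\le C(q\kappa)^{j/2}$. Neither of the sets $\{\pm\Phi>C(q\kappa)^{j/2}\}$ can therefore have measure $e^{-q}$ or more. ∎

*Proof of Lemma A.4.* Put $\epsilon=\sqrt{\bar\rho}\ge d^{-1/4}$. Relative to the standard normal law, $R\langle w,u\rangle+s$ has density
$$\Theta(t)=c_{d,R}\exp\Big(\frac{t^2}2+\frac{d-3}2\log\Big(1-\frac{(t-s)^2}{R^2}\Big)\Big)$$
on $|t-s|<R$, and zero elsewhere, with $c_{d,R}\le C$. For complex $|t|\le2/\epsilon$, the exponent is analytic and equals
$$ts-\frac{s^2}2+\frac{(t-s)^2}2\Big(1-\frac{d-3}{R^2}\Big)+O(|t-s|^4/d)=O(1).$$

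Let $T$ be the Taylor polynomial of $\Theta$ at zero of degree $k-\ell-1$. Cauchy's estimates, used separately for $|t|\le1/\epsilon$ and $|t|>1/\epsilon$, give
$$|\Theta(t)-T(t)|\le C(\epsilon|t|)^{k-\ell}\big(1+\Theta(t)\big)\qquad(t\in\mathbb R).$$

Now $\alpha_\ell=\mathbb E[g(Z)Y_\ell((Z-s)/R)\Theta(Z)]$. Replacing $\Theta$ by $T$ gives zero, since $g$ is orthogonal to polynomials of degree below $k$. The error is $O(\epsilon^{k-\ell})$, because $Y_\ell((t-s)/R)$ has bounded coefficients and both laws have bounded moments of each fixed order. ∎

*Proof of Lemma A.5.* For $R\in\mathcal R$ and $\ell<2k$,
$$|R^{-\ell}H_\ell(w,\mu)|\le C\big(|\langle w,\mu\rangle|+\|\mu\|/\sqrt d\big)^\ell.$$
This gives the bound on $\Xi$, and shows that $|\tilde\phi|\le C$.

It suffices to show that $|\int\tilde\phi\nu\,d\sigma|\le C\Psi_j(q)$ outside an event of probability $Ce^{-q}$, for all $q\ge2$. The moment bound then follows by integration, as $\Psi_j(tq)\le t^k\Psi_j(q)$ for $t\ge1$. By boundedness we may assume $q\kappa\le1/500$ and $R\in\mathcal R$.

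By (5), for every admissible $\mu$, the set $\{\langle w,\mu\rangle^2>\bar\rho\}$ has $\nu$-measure at most $2e^{\kappa d(1-c\Lambda)}\le e^{-\Lambda}$. Dropping the indicator in $\Xi$ therefore costs $d^{-\omega(1)}$. With $p_\ell(x)=\int H_\ell(w,x)\nu\,d\sigma$, what remains is
$$\sum_{\ell=1}^{2k-1}\alpha_\ell(R)R^{-\ell}\big(p_\ell(z+\mu)-p_\ell(\mu)\big)+\sum_{\ell\ge2k}\alpha_\ell(R)\,p_\ell(x/R). \tag{13}$$

For the second sum, apply Lemma A.3 on each sphere with $q'=2q+2Cr_*^2$, and then apply (7). Outside probability $2e^{-q}$, the sum is at most
$$C(q'\kappa)^k\le C\big((q\kappa)^k+\bar\rho^k\big)\le C\Psi_j(q).$$
The last step uses $r_*^2\bar\rho^k\le1$.

For the first sum, write $p_\ell(x)=\langle T,x^{\otimes\ell}\rangle$ with $T$ symmetric and traceless. For a standard Gaussian vector $z'$, we have $\mathbb Ep_\ell(z')^2=\ell!\,\|T\|_F^2$. Lemma A.3 therefore gives $\|T\|_F\le C(d\kappa)^{\ell/2}$.

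The entries of the contraction $T[z'^{\otimes i}]$ lie in the $i$-th Gaussian chaos, and $\mathbb E\|T[z'^{\otimes i}]\|_F^2=i!\,\|T\|_F^2$. On that chaos $\|\cdot\|_q\le(q-1)^{i/2}\|\cdot\|_2$ [Nel73]. By the inequalities of Minkowski and Markov, $\|T[z^{\otimes i}]\|_F\le Cq^{i/2}\|T\|_F$ outside probability $e^{-q}$.

On these events, the binomial expansion gives, simultaneously for all $\|\mu\|\le Cr_*$,
$$R^{-\ell}|p_\ell(z+\mu)-p_\ell(\mu)|\le C\kappa^{\ell/2}\sum_{i=1}^\ell q^{i/2}r_*^{\ell-i}\le C\sum_{i=1}^\ell(q\kappa)^{i/2}\bar\rho^{(\ell-i)/2}.$$
After multiplication by $\alpha_\ell$, the first sum in (13) is at most
$$C\sum_{i=1}^j(q\kappa)^{i/2}\bar\rho^{(j-i)/2}.$$
The largest term has $i=1$ or $i=j$, and both are at most $\Psi_j(q)$. ∎

## Appendix B: Proofs for the State-independent Case

Now $r_*=1$. We still have $\rho\ge\max(d^{-1/2},r^2/d)$, and $\rho\ge\lambda^\gamma$ when $a>0$. It suffices to supply probes satisfying Lemma A.1 and functions satisfying (8) and (9). The rest of Appendix A then applies as written.

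**Probes.** Keep the same targets.

In $\mathrm{One}(\mu,\delta)$, deploy $\eta z/r$, where $z$ is a fresh standard Gaussian vector taken from the seed. Choose $\eta\in[0,r/(4\sqrt d)]$ with $0\le\delta-\eta^2\le d^{-1/2}$. In Two, deploy zero.

The shift $\mu$ is now produced entirely by the weight $K$. Since $\|\mu\|\le1/2$, formula (11), applied after whitening, bounds the second moments. The means are unchanged.

In every round, run both kinds of probe on a fixed schedule and discard the one that is not needed. The deployments then do not depend on the data.

**Single labels.** Use the base time $t-\tau_0$. Given the past at that time, $\mu_t$ is deterministic. Put $s(w)=\langle w,\mu_t\rangle$ and
$$\tilde g_t=g_t\,\mathbf 1\{s(w)^2\le\bar\rho\}\,\mathbf 1\{|\|z_t\|^2/d-1|\le\bar\rho\}.$$
The vector $\mu_t$ is within $1/d$ of a fixed vector of norm at most $Cr$. By (5) and Gaussian concentration, $\tilde g_t=g_t$ outside $P$-probability $e^{-c\Lambda}$.

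Condition on an admissible value of $R=\|z_t\|$. The direction of $z_t$ is uniform, and
$$\int\tilde g_t\nu\,d\sigma=\sum_{\ell\ge0}d_\ell^{-1/2}\,\Pi_\ell\big[\alpha_\ell(R,s)\mathbf 1\{s^2\le\bar\rho\}\nu\big](z_t/R).$$
By Lemma A.4, the term of degree zero is $O(\bar\rho^{k/2})$. Apply Lemmas A.3 and A.4 to each degree $1\le\ell<k$, and Lemma A.3 to the sum over $\ell\ge k$. For $q\kappa\le1/120$, outside probability $2ke^{-q}$, the total is at most
$$C\sum_{\ell=0}^k\bar\rho^{(k-\ell)/2}(q\kappa)^{\ell/2}\le C\Psi_k(q).$$
For larger $q$ the bound is trivial. Integrating the tails proves (8).

**Pairs.** Carry out Step 3 of Section A.3 with $(z_i,z_t)$ in place of $(x_i,x_t)$, including in the definition of $\bar F_{i,t}$. Lemma A.5 applies with $\mu=0$.

Since $g$ is bounded and Lipschitz, this replacement changes $g_ig_t$ by at most $C(|\langle w,\mu_i\rangle|+|\langle w,\mu_t\rangle|)$. By (5), this is $O(\bar\rho^{1/2})$ outside $P$-probability $e^{-c\Lambda}$. This proves (9), and with it Theorem 2.2. ∎
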